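# A Short Convergence Proof for Efficient Sampling in Pure Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chandran, Reddy, and Bhashyam introduced the Computationally Efficient Pure Exploration (CEPE) algorithm for stochastic bandits. Their main theorem states that its arm pull proportions approach the set of optimal allocations. We give a short, elementary proof under the same assumptions. Evaluated at the arm counts, the objective never decreases, and every greedy pull raises it by at least the optimal value minus an error. Averaging these increments proves the theorem. The estimated objectives are never differentiated, and no Frank–Wolfe convergence result is used. A small variation shows that the estimation errors need only tend to zero, rather than be summable.**

***Index Terms*—Pure Exploration, Greedy Sampling, Homogeneity, Convergence**

## I. Introduction

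In fixed-confidence pure exploration, a learner samples the arms of a bandit until it can answer a question about them with a prescribed error probability. The lower bound on the sample complexity identifies the best proportions in which to pull the arms. Track-and-Stop [1] follows these proportions by solving a concave maximization problem in every round. A cheaper option is to find the alternative instance closest to the current estimate, and then pull the arm that best separates the two. Ménard [2] discusses this greedy rule as a Frank–Wolfe step, and it appears as a heuristic for clustering in [3]. Chandran, Reddy, and Bhashyam [4] apply it, with forced exploration, to general pure exploration problems under the name CEPE.

The main theorem of [4] asserts convergence to the optimal proportions when the true objective has bounded curvature and the estimation errors are summable. Its proof, the only one known to us, adapts the Frank–Wolfe analysis [5] to a time-varying objective. The closest earlier analyses are those of Freund and Grigas [6] and Berthet and Perchet [7], which cover the step size $1/(t+1)$ and inexact gradients. They assume control of the gradient error, whereas the assumptions of [4] control only the error in function values.

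This paper makes two contributions. (1) We prove the theorem of [4] in full from one inequality for a single pull. The idea is to bound the loss from *removing* a sample of the chosen arm, which involves only function values. Bounded curvature then shows that *adding* a sample gains almost as much. (2) By removing many samples at once, we dispense with summability of the errors.

## II. System Model

We use the model of [4]. There are $M\ge2$ arms with known feature vectors $\boldsymbol\alpha_m$. Arm $m$ yields i.i.d. samples from $P_m(\cdot\mid\boldsymbol\theta\boldsymbol\alpha_m)$, where the instance $\boldsymbol\theta\in\Theta$ is unknown. Let $\mathrm{Alt}(\boldsymbol\theta)$ be the set of instances whose solution differs from that of $\boldsymbol\theta$. Let $\boldsymbol D(\boldsymbol\theta,\boldsymbol\lambda)$ be the vector whose $m$th entry is the KL divergence $D^{(m)}_{\rm KL}(\boldsymbol\theta\boldsymbol\alpha_m,\boldsymbol\lambda\boldsymbol\alpha_m)$. For $\boldsymbol x\in\mathbb R_+^M$, define

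$$\psi(\boldsymbol x,\boldsymbol\theta):=\inf_{\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\theta)}\boldsymbol x^T\boldsymbol D(\boldsymbol\theta,\boldsymbol\lambda).$$

Write $f=\psi(\cdot,\boldsymbol\theta)$ and $f_t=\psi(\cdot,\hat{\boldsymbol\theta}(t))$, where $\hat{\boldsymbol\theta}(t)$ is the estimate after $t$ samples. These functions are infima of linear forms with nonnegative coefficients. They are therefore nonnegative, nondecreasing in each coordinate, and homogeneous, meaning that $f(c\boldsymbol x)=cf(\boldsymbol x)$ for $c>0$. These properties are well known; see, for example, [8, Lemma 1].

Let $\mathcal P_M$ be the probability simplex, with vertices $\boldsymbol e_1,\dots,\boldsymbol e_M$. Let $f^*$ be the maximum of $f$ on $\mathcal P_M$, and let $\mathcal S^*(\boldsymbol\theta)$ be the set of maximizers. The vector $\boldsymbol N(t)$ counts the pulls of each arm among the first $t$ samples, and $\boldsymbol w_t:=\boldsymbol N(t)/t$. The $\ell_\infty$ distance from a point to a set is denoted by $d_\infty$.

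## III. The CEPE Algorithm

### A. Sampling Rule

Round $t\ge0$ selects the arm $A_{t+1}$. The first pull is arbitrary, and we count round $0$ as forced. For $t\ge1$, the rule of [4] is the following, with ties broken arbitrarily.

- *Forced round:* If $\min_mN_m(t)<\sqrt t$, pull a least-sampled arm.
- *Greedy round:* Otherwise, take a minimizer $\boldsymbol\lambda^*$ in the definition of $f_t(\boldsymbol w_t)$, set $\boldsymbol g_t:=\boldsymbol D(\hat{\boldsymbol\theta}(t),\boldsymbol\lambda^*)$, and pull an arm $a$ that maximizes $(\boldsymbol g_t)_a$.

In a greedy round every arm has already been pulled, so $t\ge2$. By the definition of $\boldsymbol g_t$,

$$f_t(\boldsymbol x)\le\boldsymbol g_t^T\boldsymbol x\quad\text{for all }\boldsymbol x\in\mathbb R_+^M,\quad\text{with equality at }\boldsymbol x=\boldsymbol N(t).\tag{1}$$

This also holds if the minimizing vector $\boldsymbol g_t$ is taken in the closure of the set of divergence vectors. Limits in $t$ refer to the sampling rule run indefinitely, so the stopping and declaration rules play no part.

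### B. Theoretical Analysis

Put $\epsilon_t:=\sup_{\boldsymbol w\in\mathcal P_M}|f_t(\boldsymbol w)-f(\boldsymbol w)|$. The two assumptions of [4] read as follows.

**Assumption 1.** *Almost surely, $\sum_{t\ge1}\epsilon_t<\infty$.*

**Assumption 2.** *There is a constant $C_f\ge0$ such that, at every $\boldsymbol w\in\mathcal P_M$, the function $f$ is twice differentiable and $\lambda_{\min}(\nabla^2f(\boldsymbol w))\ge-C_f$.*

**Theorem 1** ([4, Theorem 1])**.** *If Assumptions 1 and 2 hold, then under CEPE,*

$$\lim_{t\to\infty}d_\infty\big(\boldsymbol N(t)/t,\ \mathcal S^*(\boldsymbol\theta)\big)=0\quad\text{almost surely.}$$

*Proof.* Section V. □

The next result is an extension and is not used to prove Theorem 1.

**Theorem 2.** *Under Assumption 2 alone, for all $T\ge4$ and $s\in[T^{-1/2},1/2]$,*

$$f^*-f(\boldsymbol w_T)\le(2Mf^*+4C_f)\,s+\frac{2}{sT}\sum_{sT\le t<T}\epsilon_t.$$

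*Consequently, $d_\infty(\boldsymbol w_t,\mathcal S^*(\boldsymbol\theta))\to0$ on every sample path on which $\epsilon_t\to0$.*

*Proof.* Section VI. □

**Remark 1.** *If $\psi$ is continuous on $\mathcal P_M\times\Theta$, then $\hat{\boldsymbol\theta}(t)\to\boldsymbol\theta$ implies $\epsilon_t\to0$, by compactness of $\mathcal P_M$. In that case Theorem 2 replaces Assumption 1 by consistency of the estimator. When Assumption 1 does hold, the choice $s=T^{-1/2}$ gives $f^*-f(\boldsymbol w_T)=O(T^{-1/2})$ almost surely.*

**Remark 2.** *Assumption 2 is a real restriction. It fails for Gaussian best arm identification with means $(1,0,0)$. For that instance, [8, Example 4] observes that the greedy rule with known means approaches the uniform allocation, which is not optimal. Modified rules for nonsmooth objectives are studied in [8], [9].*

## IV. Comparison with Existing Proofs

The proof in [4] expands $f_t$ to second order and derives separate recursions for greedy and forced rounds. It combines them to show that $\sum_t[f^*-f(\boldsymbol w_t)]/(t+1)$ is finite, and infers that $f(\boldsymbol w_t)\to f^*$. Two of these steps need further argument.

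First, the curvature bound is applied to $f_t$, although it is assumed only for $f$. Closeness in value does not transfer this bound. For instance, $x_1+x_2+t^{-2}\min(x_1,x_2)$ is not differentiable, yet its distances on $\mathcal P_2$ from the linear function $x_1+x_2$ are summable.

Second, finiteness of $\sum_th_t/(t+1)$ with $h_t\ge0$ does not imply $h_t\to0$, as the indicator of the perfect squares shows. One must also use the fact that $f(\boldsymbol w_t)$ varies slowly.

The proof below needs neither step. Table I summarizes the differences.

| | Proof in [4] | Section V |
|---|---|---|
| Curvature used | of every $f_t$ | of $f$ only |
| Forced rounds | second recursion, with a uniform bound on the $f_t$ | $f$ does not decrease |
| Quantity bounded | a weighted series of gaps | the gap at time $T$ |

TABLE I. Ingredients of the two proofs.

Two ingredients of our proof are borrowed. Telescoping $tf(\boldsymbol w_t)$ is the usual way to analyze the step size $1/(t+1)$, as in [6], [7]. Bounding a supergradient by a difference quotient is the classical device behind the convergence of subgradients of convex functions [10, Section 24]. Applying it to one sample of the chosen arm lets us avoid the gradient error bounds that [6], [7] take as input. No result from these works is invoked.

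## V. Proof of Theorem 1

*Proof.* Fix a sample path with $\sum_t\epsilon_t<\infty$, and fix $\boldsymbol w^*\in\mathcal S^*(\boldsymbol\theta)$. The functions $f$ and $f_t$ are homogeneous of degree $1$, so $\nabla^2f$ is homogeneous of degree $-1$. The definition of $\epsilon_t$ and Assumption 2 thus give, for every nonzero $\boldsymbol x\in\mathbb R_+^M$ and every arm $a$,

$$|f_t(\boldsymbol x)-f(\boldsymbol x)|\le\epsilon_t\|\boldsymbol x\|_1,\qquad\partial_a^2f(\boldsymbol x)\ge-C_f/\|\boldsymbol x\|_1.\tag{2}$$

We bound the increments $\Delta_t:=f(\boldsymbol N(t+1))-f(\boldsymbol N(t))$, which are nonnegative by monotonicity.

*One greedy round.* Write $\boldsymbol N=\boldsymbol N(t)$ and $a=A_{t+1}$. By (1) and the choice of $a$,

$$f_t(\boldsymbol N)-f_t(\boldsymbol N-\boldsymbol e_a)\ \ge\ (\boldsymbol g_t)_a\ \ge\ \boldsymbol g_t^T\boldsymbol w^*\ \ge\ f_t(\boldsymbol w^*).\tag{3}$$

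The three arguments of $f_t$ have $\ell_1$ norms $t$, $t-1$, and $1$, so (2) gives

$$f(\boldsymbol N)-f(\boldsymbol N-\boldsymbol e_a)\ge f^*-2t\epsilon_t.\tag{4}$$

By the mean value theorem for second differences and (2), for some $u\in(-1,1)$,

$$f(\boldsymbol N+\boldsymbol e_a)-2f(\boldsymbol N)+f(\boldsymbol N-\boldsymbol e_a)=\partial_a^2f(\boldsymbol N+u\boldsymbol e_a)\ge-\frac{C_f}{t-1}.\tag{5}$$

Adding (4) and (5) yields $\Delta_t\ge f^*-2t\epsilon_t-C_f/(t-1)$.

*Averaging.* A forced round $t<T$ pulls an arm whose count is below $\sqrt T$, so there are at most $M\lceil\sqrt T\rceil$ such rounds. For these we use $\Delta_t\ge0$. Since $\sum_{t=0}^{T-1}\Delta_t=f(\boldsymbol N(T))=Tf(\boldsymbol w_T)$,

$$0\le f^*-f(\boldsymbol w_T)\le\frac{M\lceil\sqrt T\rceil f^*+C_f(1+\log T)}{T}+2\sum_{t=1}^{T-1}\frac tT\,\epsilon_t.$$

The last sum tends to $0$ by dominated convergence, because its $t$th term is at most $\epsilon_t$ and vanishes as $T\to\infty$. Hence $f(\boldsymbol w_T)\to f^*$. As $f$ is continuous, every limit point of $(\boldsymbol w_T)$ lies in $\mathcal S^*(\boldsymbol\theta)$. Compactness of $\mathcal P_M$ then gives $d_\infty(\boldsymbol w_T,\mathcal S^*(\boldsymbol\theta))\to0$. □

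## VI. Proof of Theorem 2

*Proof.* Call a round $t<T$ *early* if the arm it pulls has count below $sT$. There are at most $M\lceil sT\rceil\le2MsT$ early rounds. Since $sT\ge\sqrt T$, they include all forced rounds before $T$.

Consider any other round $t<T$, and write $\boldsymbol N=\boldsymbol N(t)$, $a=A_{t+1}$, and $k=st$. From $t\ge N_a(t)\ge sT$ and $s^2T\ge1$, we get $1\le k<N_a(t)$. As in (3),

$$f_t(\boldsymbol N)-f_t(\boldsymbol N-k\boldsymbol e_a)\ge k(\boldsymbol g_t)_a\ge kf_t(\boldsymbol w^*).$$

The bounds (2) do not depend on Assumption 1. By the first of them, replacing $f_t$ by $f$ costs at most $[t+(t-k)+k]\epsilon_t=2t\epsilon_t$. Therefore

$$\frac{f(\boldsymbol N)-f(\boldsymbol N-k\boldsymbol e_a)}{k}\ge f^*-\frac{2\epsilon_t}{s}.$$

By the mean value theorem, the left side and $\Delta_t$ are values of $u\mapsto\partial_af(\boldsymbol N+u\boldsymbol e_a)$ at points of $(-k,0)$ and $(0,1)$, respectively. These points are at most $2k$ apart. Between them, by (2), the derivative of this function is at least $-C_f/(t-k)\ge-2C_f/t$. Hence

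$$\Delta_t\ge f^*-\frac{2\epsilon_t}{s}-4C_fs.$$

Averaging over $t<T$, with $\Delta_t\ge0$ in the early rounds, gives the stated bound.

If $\epsilon_t\to0$, let $T\to\infty$ with $s$ fixed, and then let $s\to0$. This gives $f(\boldsymbol w_T)\to f^*$, and we conclude as in Section V. □

## VII. Conclusion

The convergence theorem for CEPE follows from comparing the true objective at three points: the current counts, and the counts with one sample of the chosen arm removed or added. The comparison shows that the objective grows at the optimal rate on average, and it asks for no smoothness of the estimated objectives. Removing a fixed fraction of the samples extends the conclusion to all estimation errors that tend to zero.
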